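# Temporal Network Creation Games with Flexible Labels: The Impact of the Host Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In the temporal network creation game of Gawendowicz, Klodt, Morgensterns and Skretas, selfish agents buy edges and choose when these edges are available. With non-strict paths and uniform label costs, the Price of Anarchy is below 2, provided that any two agents may be linked. We study this variant on arbitrary connected host graphs, which they leave open.

If every agent has to reach a common set of at most $k$ terminals, we show that the worst-case Price of Anarchy over hosts of all sizes is $\Theta(k^{1/4})$. For the original objective, where all $n$ agents have to reach each other, it lies between $n^{1/9}/(\log n)^{O(1)}$ and $O(n^{1/4})$. Free choice of labels therefore does not prevent polynomially inefficient equilibria, although the Price of Stability is 1 on every host.

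## 1 Introduction

A carrier that sets up a connection decides where it goes and when it runs. The second decision is often the freer one: a timetable can be rewritten, but the tracks are given. Likewise, an employee can move a meeting but cannot arrange one with everybody.

Temporal network creation games model such decisions. In the first model [Bilò et al., 2023], each edge comes with a fixed time label. Gawendowicz et al. [2026] let the buyer choose the label. They prove that, for non-strict paths and uniform label costs, every equilibrium costs less than twice the optimum. Their argument has an agent link to one fixed root at the earliest time and then follow the paths of that root.

This argument uses two freedoms at once, the choice of the time and the choice of the partner. It does not tell us how much efficiency is due to flexible labels alone, and its authors name non-complete hosts as a direction for future work. We address this by keeping the labels flexible and restricting purchases to the edges of a host graph.

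### 1.1 Our Contribution

Our theorems concern non-strict paths, uniform label costs and connected hosts. Table 1 lists the bounds on the Price of Anarchy (PoA) and the Price of Stability (PoS).

| Host | Agents must reach | PoS | Worst-case PoA |
|---|---|---|---|
| Complete [Gawendowicz et al., 2026] | all $n$ agents | 1 | $2-O(1/\sqrt n)$ |
| Arbitrary, of any size | at most $k$ terminals | 1 [Prop. 1] | $\Theta(k^{1/4})$ [Thms. 6, 8] |
| Arbitrary, at most $n$ agents | all agents | 1 [Prop. 1] | from $n^{1/9}/(\log n)^{O(1)}$ to $O(n^{1/4})$ [Thms. 6, 13] |

*Table 1: Bounds for non-strict paths and uniform label costs.*

Section 2 defines the model. Section 3 shows that every equilibrium has $O(nk^{1/4})$ edges. Section 4 matches this bound on hosts with many more agents than terminals. Section 5 gives the polynomial lower bound when every agent is a terminal. In that last case we do not determine the exact exponent.

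### 1.2 Related Work

Strategic network formation with a reachability objective was studied by Bala and Goyal [2000], and with a distance objective by Fabrikant et al. [2003]. Demaine et al. [2009] considered the distance objective on host graphs. For temporal graphs, the study of sparse connected subgraphs goes back to Kempe et al. [2002]. Axiotis and Fotakis [2016] showed that minimal temporally connected graphs can have $\Theta(n^2)$ edges, so minimality alone does not make equilibria sparse.

For fixed labels and incident purchases, Bilò et al. [2023] bound the PoA between $\Omega(\log n)$ and $O(\sqrt n)$. Bilò et al. [2024] introduce terminals and obtain $\Omega(\log k)$ and $O(\sqrt k)$. Bui-Xuan et al. [2026] study a temporal game with distance costs.

We borrow several ideas. Assigning to each edge a terminal that depends on it, and counting these terminals by inclusion–exclusion, comes from Bilò et al. The move of buying at the earliest time comes from Gawendowicz et al., whose grid equilibrium also suggested the rows and columns of Section 5. The path system in Section 5.1 is a version of the improved alternation product of Lu et al. [2022], which builds on Hesse [2003]. Lemma 10 uses standard fingerprinting modulo small primes.

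## 2 Preliminaries

### 2.1 Temporal Graphs

A *temporal graph* $G=(V,E,\lambda)$ is an undirected graph with one label $\lambda(e)$ per edge. An edge with label $t$ is a *$t$-edge*. A walk is *temporal* if its labels are non-decreasing, and it is a *temporal path* if it also repeats no vertex. Cutting out closed subwalks turns a temporal walk into a temporal path. A vertex *reaches* the endpoints of the temporal paths that start at it, including itself.

### 2.2 Our Model

An instance consists of a connected host graph $H$ on a set $V$ of $n\ge2$ agents and a nonempty set $T\subseteq V$ of terminals. A strategy $S_v$ is a set of pairs $(w,t)$, where $w$ is a neighbor of $v$ in $H$ and $t$ is a positive integer. A profile creates the temporal graph $G$ of all bought edges, each carrying the smallest label bought for it. Agent $v$ pays

$$|S_v|+K\cdot|\{x\in T: v\text{ does not reach }x\text{ in }G\}|,$$

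where $K\ge 2$. For complete $H$ and $T=V$, this is the non-strict uniform label cost model of Gawendowicz et al. Our proofs apply unchanged if all integers are allowed as labels.

In a *Nash equilibrium* (NE), no agent can lower its cost by changing its strategy. The *social cost* is the sum of all costs. The PoA and PoS of an instance are the largest and smallest social cost of an NE, divided by the minimum social cost. We write

- $\mathrm{PoA}_{\rm term}(k)$ for the supremum of the PoA over instances with at most $k$ terminals;
- $\mathrm{PoA}_{\rm all}(n)$ for the supremum over instances with $T=V$ and at most $n$ agents.

Only the order of labels matters. Our constructions use real labels, to be replaced by their ranks.

### 2.3 Equilibria

**Proposition 1.** *In an NE, no edge is bought twice and every agent reaches every terminal. The minimum social cost is $n-1$, and some NE attains it.*

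*Proof.* If an edge is bought twice, one purchase can be dropped without changing $G$.

Suppose some agent misses a terminal $x$. Since $H$ is connected, there is a host edge $\{v,w\}$ such that $w$ reaches $x$ and $v$ does not. Let $v$ buy this edge with a label no larger than any label in use. It keeps all its temporal paths, since they can contain this edge only as their first edge, and it now reaches $x$. This is an improvement.

If $G$ has $c$ components, it has at least $n-c$ edges, and at least $c-1$ agents miss a fixed terminal. So the social cost is at least $n-1$. Finally, root a spanning tree of $H$ at a terminal and let every other agent buy a 1-edge to its parent. This is an NE of cost $n-1$. ∎

If each edge is bought once, we call its buyer the *owner* and its other endpoint the *head*. We write $vw$ for an edge with owner $v$ and head $w$. The next lemma certifies stability against all deviations.

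**Lemma 2.** *Suppose that each edge of $G$ is bought once, $H$ is the underlying graph of $G$, and all agents reach all terminals. Let $v$ own $m$ edges. Then $v$ has no improving move if there are $m$ terminals, called its witnesses, such that*

*(a) $v$ reaches no witness once its own edges are deleted, and*

*(b) every neighbor of $v$ reaches at most one witness in $G-v$.*

*Proof.* An improving strategy must buy $m'<m$ edges. By (a), a temporal path from $v$ to a witness then starts with one of these edges. By (b), each of them serves at most one witness, whatever its label. So $v$ pays at least $m'+K(m-m')>m$. ∎

For $m=1$, the conditions just say that $v$ misses some terminal without its edge.

## 3 Upper Bound for Arbitrary Hosts

Fix an NE with graph $G$. A walk *uses* an edge if it traverses it from the owner to the head.

**Lemma 3.** *For every edge $e=vw$ there is a terminal $x(e)$ such that*

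*(i) every temporal walk from $v$ to $x(e)$ uses $e$, and*

*(ii) for every other edge $vw'$, every temporal walk from $w'$ to $x(e)$ uses $e$.*

*Proof.* Let $v$ drop $e$ and lower the labels of its other edges to the smallest label of $G$. This is not an improvement, so $v$ now misses some terminal $x(e)$.

It suffices to prove both claims for paths. A temporal path from $v$ that does not start with $e$ survives the deviation, which gives (i). A temporal path from $w'$ to $x(e)$ must visit $v$, since otherwise $v$ could follow it after the deviation. Now (i) gives (ii). ∎

For each $e=vw$, fix a temporal path $P(e)$ from $v$ to $x(e)$. It starts with $e$. Its remainder $P^+(e)$ starts at $w$, avoids $v$, and has labels at least $\lambda(e)$.

**Lemma 4.** *If $vw$ and $vw'$ are distinct edges, then some temporal path from $w'$ to $w$ ends with $vw$. Moreover, no two agents own edges to the same two heads.*

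*Proof.* Agent $w'$ reaches $x(vw)$, and by Lemma 3(ii) its path uses $vw$. A prefix of this path proves the first claim.

Suppose that $u\ne v$ also owns edges to $w$ and $w'$. By symmetry, assume $\lambda(vw)\le\lambda(uw)$. The path just found does not contain $uw$. Appending $P^+(uw)$ gives a temporal walk from $w'$ to $x(uw)$ that does not use $uw$. This contradicts Lemma 3(ii). ∎

**Lemma 5.** *Let $e=vw$ and $f=uw$ be distinct edges with $\lambda(e)\le\lambda(f)$, and let $g\neq f$ be owned by $u$. Then every temporal walk $Q$ from $v$ to $x(g)$ whose first edge is owned by $v$ uses $g$.*

*Proof.* Let $e_0$ be the first edge of $Q$. If $\lambda(e_0)\ge\lambda(e)$, prepend the step from $w$ to $v$ and apply Lemma 3(ii) to $g$.

Otherwise $e_0\ne e$, and Lemma 4 gives a temporal path $Q_0$ from $w$ to $v$ with labels at most $\lambda(e_0)$. By Lemma 3(ii), the walk $Q_0Q$ uses $g$. Suppose that $Q_0$ uses $g$. The part of $Q_0$ from $u$ to $v$ avoids $w$. Continuing it with $e$ and $P^+(f)$ gives a temporal walk from $u$ to $x(f)$ that does not use $f$. This contradicts Lemma 3(i), so $Q$ uses $g$. ∎

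**Theorem 6.** *On every connected host with at most $k$ terminals, every NE has fewer than $4\lceil(2k)^{1/4}\rceil n$ edges. Hence $\mathrm{PoA}_{\rm term}(k)\le 8\lceil(2k)^{1/4}\rceil$ and $\mathrm{PoA}_{\rm all}(n)\in O(n^{1/4})$.*

*Proof.* Let $r=\lceil(2k)^{1/4}\rceil$ and suppose that there are at least $4rn$ edges. Order the edges by label, breaking ties arbitrarily. We remove three sets in turn, taking all eligible edges of a vertex if it has fewer than $r$:

- $E_4$ contains, for each vertex, the last $r$ edges that it owns.
- $E_3$ contains, for each vertex, the last $r$ remaining edges of which it is the head.
- $E_2$ contains, for each vertex, the last $r$ remaining edges that it owns.

At least $rn$ edges are left. Among them are $r$ edges $v_1z,\dots,v_rz$ with a common head $z$, listed by non-decreasing label. Let $E_1$ consist of these $r$ edges.

A *chain* is a tuple $(e_1,e_2,e_3,e_4)$ with $e_i\in E_i$ in which $e_1,e_2$ share their owner, $e_2,e_3$ share their head, and $e_3,e_4$ share their owner. Since $e_i$ survived the removal of $E_{i+1}$, there are exactly $r$ choices for $e_{i+1}$, and all have label at least $\lambda(e_i)$.

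**Step 1: The owner of $e_3$ determines $(e_1,e_2,e_3)$.** Suppose that distinct triples $(e_1,e_2,e_3)$ and $(f_1,f_2,f_3)$ end at the same owner, with $\lambda(e_1)\le\lambda(f_1)$.

If $e_3=f_3$, then $e_2$ and $f_2$ have the same head, so $e_1\ne f_1$. The owners of $e_1$ and $f_1$ then share two heads, contradicting Lemma 4.

If $e_3\ne f_3$, consider the temporal walk $e_1f_1f_2P^+(f_3)$ from the owner of $e_1$ to $x(f_3)$. It does not use $f_3$. This contradicts Lemma 5 for $(e,f,g)=(e_2,e_3,f_3)$.

Let $A_i$ be the set of last edges of the chains that start with $v_iz$. By Step 1, it has $r^3$ edges with $r^2$ owners, and different sets $A_i$ have no owner in common. For $a\in A_i$, let $Q(a)$ be the walk $e_2e_3$ of its chain, from $v_i$ to the owner of $a$. Lemma 5 gives:

> $(*)$ For $a\in A_i$, every temporal walk from $v_i$ to $x(a)$ whose first edge is owned by $v_i$ uses $a$.

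**Step 2: For distinct $a,b\in A_i$, the path $P(a)$ does not use $b$.** Otherwise, follow $Q(b)$ and then $P(a)$ from $b$ onwards. This temporal walk reaches $x(a)$ without using $a$, contradicting $(*)$.

Thus $Q(a)P(a)$ does not use $b$, and $(*)$ gives $x(a)\neq x(b)$. So $X_i=\{x(a):a\in A_i\}$ has $r^3$ elements.

**Step 3: For $i<j$, we have $|X_i\cap X_j|\le r^2$.** Otherwise there are distinct $a,b\in A_i$ with a common owner $u$, and distinct $a',b'\in A_j$, such that $x(a)=x(a')$ and $x(b)=x(b')$. Assume $\lambda(a)\le\lambda(b)$.

Go from $v_i$ through $z$ to $v_j$ and continue with $Q(a')P(a')$. This walk is temporal, so it uses $a$ by $(*)$. Its first four edges are not in $E_4$, so $P(a')$ uses $a$. Likewise, $P(b')$ uses $b$.

Now follow $Q(a')$, then $P(a')$ up to $u$, and then $P(b')$ from $u$ onwards. This walk is temporal, because it arrives at $u$ by time $\lambda(a)\le\lambda(b)$. It does not use $b'$ before $u$, by Step 2. It does not use $b'$ afterwards, since $b'$ is the first edge of $P(b')$ and $u$ is not its owner. This contradicts $(*)$ for $b'$.

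Together, the steps give

$$k\ge\Big|\bigcup_{i=1}^r X_i\Big|\ge r^4-\binom r2r^2>\frac{r^4}{2}\ge k,$$

a contradiction. The bounds on the PoA follow from Proposition 1. ∎

## 4 Terminal Model

We now match Theorem 6. The dense part of the construction has two kinds of agents, *lines* and *calls*. A call buys edges with one common label to several lines. We add the calls in rounds that run backwards in time.

Fix $d\ge2$ and put

$$f_j=1+j(d-1),\qquad s_0=1,\qquad s_j=s_{j-1}+(d-1)f_{j-1}.$$

Let $T$ be a set of $s_d\le d^4$ terminals. A *$j$-state* is a triple $(x,F,S)$ with $x\in F\subseteq S\subseteq T$, $|F|=f_j$ and $|S|=s_j$. A line in this state is attached to $x$ and reaches $S$. Further rounds must not give it a new route to $F$.

A $d$-tuple of $(j-1)$-states is *admissible* if it has the form $(x_i,F_i,C\cup F_i)_{i=1}^d$ with $C,F_1,\dots,F_d$ pairwise disjoint. Such tuples exist for $1\le j\le d$, since these sets have total size $s_j\le|T|$. *Updating* the tuple replaces its $i$th state by the $j$-state

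$$\big(x_i,\;F_i\cup\{x_1,\dots,x_d\},\;C\cup F_1\cup\dots\cup F_d\big).$$

**Lemma 7.** *There are arbitrarily large $N$ for which $N$ lines can be given 0-states and then, in each round $j=1,\dots,d$, be partitioned into admissible tuples and updated. After round $j$, all $j$-states are equally frequent.*

*Proof.* Let $N$ be divisible by $|T|$ and, for each round, by $d$ times the number of admissible tuples. Start with all 0-states equally frequent.

The permutations of $T$ act transitively on the $j$-states, preserve admissibility and commute with updating. Take a list of $N/d$ tuples that contains every admissible tuple of round $j$ equally often. By symmetry, it contains every $(j-1)$-state equally often, so we can assign the lines to it. By symmetry again, it produces every $j$-state equally often. ∎

**Theorem 8.** *We have $\mathrm{PoA}_{\rm term}(k)\ge\lfloor k^{1/4}\rfloor/5$. Hence $\mathrm{PoA}_{\rm term}(k)\in\Theta(k^{1/4})$.*

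*Proof.* We may assume $d=\lfloor k^{1/4}\rfloor\ge2$. Take the terminals and lines above, with $N$ large, and build the following profile. The host is its underlying graph.

1. Each line buys a $(d+1)$-edge to the terminal $x$ of its state.
2. For each tuple of round $j$, a new call $v$ buys $(d+1-j)$-edges to the $d$ lines of the tuple. Let $S(v)$ be their common set $S$ after the update.
3. If $S(v)\ne T$, a new agent $\sigma_v$ buys 0-edges to $v$ and to a new agent $p_v$.
4. For each set $S\neq T$ that occurs, consider the agents $p_v$ with $S(v)=S$. For large $N$ there are more than $|T|$ of them. Name one $\rho_S$, and name a different one $q_{S,x}$ for each $x\in T\setminus S$. Agent $\rho_S$ buys a 1-edge to each $q_{S,x}$, which buys a $(d+1)$-edge to $x$. Each remaining agent of the group buys a 1-edge to $\rho_S$.
5. One terminal is fixed, and every other terminal buys a 0-edge to it.

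**Reachability.** A path from a non-terminal enters a terminal only at time $d+1$, and cannot continue to a second terminal. By induction, the set $S$ of a line after round $j$ is exactly the set of terminals that it reaches with labels at least $d+1-j$. So every line reaches $T$.

A call $v$ reaches exactly $S(v)$ through its own edges. Agent $p_v$ reaches exactly $T\setminus S(v)$ with positive labels. Steps 3 and 5 therefore ensure that all agents reach $T$.

We also have the following property:

> $(\dagger)$ If a temporal path from a line $w$ to a terminal first visits a call of round $j$, then it ends outside the set $F$ that $w$ has before round $j$.

Indeed, the path moves on to another line $w'$ of that call and continues with larger labels. It ends in the set $S$ that $w'$ has before round $j$, which is disjoint from $F$ by admissibility.

**Stability.** We apply Lemma 2 to each kind of owner.

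- *A call $v$ of round $j$ with lines $w_1,\dots,w_d$* has witnesses $x_1,\dots,x_d$. Let $m\ne i$ and consider a temporal path from $w_m$ to a terminal in $G-v$. If its first label exceeds $d+1-j$, it ends in $C\cup F_m$, which excludes $x_i$. Otherwise it first visits a call of a round after $j$. By then $x_i$ is in the set $F$ of $w_m$, so $(\dagger)$ excludes $x_i$. The remaining neighbor $\sigma_v$, if present, reaches only the terminals outside $S(v)$ in $G-v$.
- *Agent $\sigma_v$* has one witness in $S(v)$ and one outside it. In $G-\sigma_v$, each of its two neighbors reaches one of them.
- *Agent $\rho_S$* has witnesses $T\setminus S$. In $G-\rho_S$, the neighbor $q_{S,x}$ reaches only the witness $x$, and the other neighbors reach none.
- *All other owners* own one edge and need it. Without it, a line misses its terminal by $(\dagger)$, and $q_{S,x}$ misses $x$. Any other $p_v$ misses $T\setminus S(v)$, and a terminal misses all other terminals.

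The profile is thus an NE. It has $N$ calls, at most $|T|+4N\le5N$ agents and at least $dN$ edges. Proposition 1 gives a PoA of at least $d/5$. ∎

## 5 All-Pairs Model

Let $T=V$. Now every auxiliary agent must itself be reached by everyone, and the routes to it must not make the edges of any call redundant. We first build a core of polynomial size and then complete it with polylogarithmic overhead.

### 5.1 The Core

Fix $d\ge2$. Choose squarefree integers $M_1=M_2\ge d^2$ and $M_3\ge d^3$ that exceed these bounds by a factor $O(\log d)$ and whose prime factors are $O(\log d)$. By Chebyshev's estimates, products of the first few primes will do. Let $\Gamma=\mathbb Z_{M_1}\times\mathbb Z_{M_2}\times\mathbb Z_{M_3}$.

Define a digraph on the *points* $\{0,\dots,d\}\times\Gamma$. For $1\le t\le d$ and $c\in\{0,\dots,d-1\}$, an arc of *level* $t$ leads from $(t-1,\gamma)$ to

$$(t,\gamma+(c,0,c^2))\ \text{ if $t$ is odd},\qquad (t,\gamma+(0,c,c^2))\ \text{ if $t$ is even}.$$

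A *line* $w$ is a directed path $w(0),\dots,w(d)$ that takes one value $c=a$ on all odd levels and one value $c=b$ on all even levels. The arcs are our *calls*. There are $N=d^2|\Gamma|=O(d^9\log^3d)$ lines and equally many calls. Each call lies on $d$ lines, and any two consecutive calls lie on exactly one line.

The *core* has one agent for each line and each call. A call of level $t$ buys $t$-edges to its $d$ lines.

**Lemma 9.** *Let $w\ne\tilde w$ be lines through a call $v$ of level $t$, and delete $v$ from the core. If $t<d$, then $w$ does not reach the call that follows $v$ on $\tilde w$. If $t=d$, then $w$ does not reach $\tilde w$.*

*Proof.* We first show that $w$ gives the only directed path from $w(0)$ to $w(t)$. Let $w$ take the values $a,b$, and let such a path take $c_1,\dots,c_t$. The coordinate sums are smaller than the moduli, so they agree with those of $w$ as integers. Expanding the squares gives

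$$\sum_{i\text{ odd}}(c_i-a)^2+\sum_{i\text{ even}}(c_i-b)^2=0,$$

so the two paths coincide.

Suppose now that a temporal path $w,v_1,w_1,v_2,\dots$ violates the lemma. The levels of its calls strictly increase. In the digraph, follow $w$ through $v_1$, then $w_1$ through $v_2$, and so on. If $t=d$, follow the last line to its end. The resulting directed path passes through $w(t)$, so it agrees with $w$ up to that point.

If $v_1$ has level below $t$, then $w$ and $w_1$ share two consecutive calls, which is impossible. It cannot have level $t$, since $v$ was deleted. So $t<d$, and $v_1$ is the call following $v$ on $\tilde w$. But then $w$ and $\tilde w$ share two consecutive calls. ∎

Each call $v$ will get two further agents $v'$ and $v''$, its *attendants*. Let $Y$ consist of the lines and the attendants of the calls.

For a line $w$ through $v$, put $y(v,w)=u''$ if the call $u$ follows $v$ on $w$, and $y(v,w)=w$ if $v$ is the last call of $w$. Let $Y_v$ be the set of these $d$ agents. If $v$ has level below $d$, then $Y_v$ consists of all $u''$ such that $u$ starts where $v$ ends. Any two sets $Y_v$ are thus equal or disjoint.

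For a line $w$ and a call $v$, define

$$\Phi(w)=\bigcup_{u\text{ on }w}\big(Y_u\cup\{u''\}\big),\qquad \Phi(v)=\Phi(v')=\Phi(v'')=Y_v\cup\{v',v''\}.$$

These are the destinations to which the respective agent will get no shortcut. Note that $y\in\Phi(y)$ for all $y\in Y$.

**Lemma 10.** *There is a family $\mathcal H$ of $(\log d)^{O(1)}$ nonempty proper subsets of $Y$, closed under complement, with the following property. If $\Phi$ is a singleton or one of the sets $\Phi(\cdot)$ above, then $Y\setminus\Phi$ is a union of members of $\mathcal H$.*

*Proof.* Let $\Lambda_w$ be the set of all $u''$ such that $u$ starts at one of $w(1),\dots,w(d-1)$. Call the singletons, the sets $Y_v$ and the sets $\Lambda_w$ *basic*. Each $\Phi$ is a union of at most three basic sets. We construct a family $\mathcal A$ such that, for each basic set $B$ and each $y\in Y\setminus B$, some member of $\mathcal A$ contains $y$ and avoids $B$.

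The singletons are the classes of one partition of $Y$, and the sets $Y_v$ are classes of another. Number the classes of each partition in binary. For each digit position and value, put the union of the matching classes into $\mathcal A$. These $O(\log d)$ sets handle the first two kinds of basic sets.

For the third kind, add the complement of $\{u'':u\text{ has level at least }2\}$. Also, for each coordinate $i$ and each prime $\pi\mid M_i$, classify the agents $u''$ by the pair $(t\bmod2\pi,\ \gamma_i\bmod\pi)$, where $u$ starts at $(t,\gamma)$. Add all these classes, $O(\log^3d)$ in total.

If $(t,\gamma)\ne w(t)$, the two points differ in some coordinate $i$ modulo some $\pi\mid M_i$. That coordinate of $w(t)$, taken modulo $\pi$, depends only on $t\bmod2\pi$. So the corresponding class avoids $\Lambda_w$.

Let $\mathcal H$ consist of all intersections of at most three members of $\mathcal A$ and their complements, omitting $\emptyset$ and $Y$. ∎

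### 5.2 Completing the Core

Let $\omega=d+1$. A *column* consists of a new agent, its *center*, who buys $\omega$-edges to a set of *members*. We extend the core in six steps.

1. **Hubs.** Each set $h\in\mathcal H$ becomes an agent, a *hub*. For each $y\in h$, it buys a 1-edge to a new agent $(h,y)$, an *exit* of $h$.

2. **Attendants.** Each call or hub $c$ has attendants $c',c''$. Agent $c''$ buys a $\frac13$-edge to $c'$, agent $c'$ buys a $\frac12$-edge to $c$, and $c$ buys an $\omega$-edge to $c''$.

3. **Ordinary columns and entries.** For each $y\in Y$, create an *ordinary* column $\operatorname{col}(y)$ whose members are $y$ and all exits $(h,y)$. For its center $\mu$, put $\Phi(\mu)=\{y\}$.

   Every agent $u$ for which $\Phi(u)$ is defined *subscribes* to all hubs disjoint from $\Phi(u)$. Every exit of $h$ subscribes to the hub $Y\setminus h$ only. These agents are the *subscribers*.

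   For each hub $h$, create one new agent per subscriber of $h$, its *entry* to $h$. Number these entries $p_1,\dots,p_m$ and put $p_0=h'$. The *rank* of $p_i$ is the largest $j$ with $2^j\mid i$. An entry $p_i$ of rank $j$ buys an $\varepsilon_j$-edge to $p_{i-2^j}$, where $0<\varepsilon_0<\varepsilon_1<\dots<\frac13$.

4. **Special columns.** For each hub $h$, create columns $\operatorname{col}(h')$ and $\operatorname{col}(h'')$ with the single members $h'$ and $h''$. For each rank $j$ that occurs, create a column $B_{h,j}$ whose members are the entries to $h$ of rank $j$. Create four more columns $Z'_1,Z''_1,Z'_2,Z''_2$, so far without members.

5. **Rows.** For every agent $u$ created so far, except the entries, add three agents $\sigma_u,\sigma_u',\sigma_u''$. Agent $\sigma_u$ buys 0-edges to $u$ and to all entries of $u$, and an $\omega$-edge to $\sigma_u''$. Agent $\sigma_u''$ buys a $(-1)$-edge to $\sigma_u'$, which buys a 0-edge to $\sigma_u$. These three agents, together with $u$ and its entries, form the *row* of $u$.

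   Make $\sigma_u'$ a member of $Z'_1$ and $\sigma_u''$ a member of $Z''_1$. If $u$ is the center of one of these two columns, use $Z_2'$ and $Z_2''$ instead.

6. **Fillers.** For each pair of an agent $\sigma_u$ and a column whose center it does not reach after Step 5, add a new agent, a *filler*. It joins the row of $u$ by a 0-edge that $\sigma_u$ buys, and it becomes a member of the column.

Let $G$ be the resulting temporal graph, and let the host be its underlying graph. To *reach a column* means to reach its center.

The edges with labels at most 0 form one component per row. The edges with labels strictly between 0 and $\omega$ lie within disjoint *blocks*. The *core block* contains the lines, the calls and their attendants. The *block of a hub* contains the hub, its attendants, its exits and its entries. Each component of the $\omega$-edges consists of one column and those agents $c$ for which $c''$ is a member of it.

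A temporal path therefore moves first within one row, then within one block, and then within one $\omega$-component. We use the following consequences.

- **(O1)** A filler serves as an intermediate vertex only for agents of its own row. If a row reached a column before Step 6, fillers give it no new route there.
- **(O2)** With positive labels, an entry to $h$ reaches $\operatorname{col}(y)$ for $y\in h$, the columns $\operatorname{col}(h')$ and $\operatorname{col}(h'')$, some columns $B_{h,j}$, and no others.
- **(O3)** With positive labels, an exit of $h$ reaches exactly the columns $\operatorname{col}(y)$ for $y\in h$ and $\operatorname{col}(h'')$. An agent of the core block reaches only ordinary columns.

**Lemma 11.** *In $G$, every agent reaches every other agent, and there are $N(\log d)^{O(1)}$ agents.*

*Proof.* Every agent reaches the agent $\sigma_u$ of its row by time 0, and from there every column, by Step 6. Every agent lies in the $\omega$-component of a column. This proves the first claim.

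Before Step 6 there are $O(N|\mathcal H|)$ rows, each of size $O(|\mathcal H|)$. There are $3N$ ordinary columns and $(\log d)^{O(1)}$ special ones.

The row of a subscriber $u$ already reaches all ordinary columns. If $u$ is an exit of $h$, it does so through $h$ and $Y\setminus h$. Otherwise the hubs of $u$ cover $Y\setminus\Phi(u)$ by Lemma 10. For $y\in\Phi(u)$, either $u$ is the center of $\operatorname{col}(y)$, or it reaches $y$ through the core and the edges of Step 2.

So the row of a subscriber receives $(\log d)^{O(1)}$ fillers. There are only $(\log d)^{O(1)}$ other rows, and each receives at most one filler per column. ∎

**Lemma 12.** *The profile that defines $G$ is an NE for $T=V$.*

*Proof.* We apply Lemma 2 to each kind of owner. A column named as a witness stands for its center. Lines, exits and fillers own no edges.

**Case 1: A column center $\mu$.** Its witnesses are its members. Its only other neighbor is $\sigma_\mu$. It suffices to show that in $G-\mu$ no neighbor reaches a member other than itself.

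A filler of this column is reached in $G-\mu$ only from its own row. That row did not reach the column before Step 6. So it does not contain $\mu$, and it neither contains nor reaches another member. It remains to consider $\sigma_\mu$ and the members that are not fillers.

- *The column $\operatorname{col}(y)$ with $y\in Y$.* Neither $y$ nor $\mu$ subscribes to a hub containing $y$, so their rows reach no exit $(h,y)$. The row of an exit $(h,y)$ meets only the blocks of $h$ and $Y\setminus h$, so it reaches no other exit in this column. The rows of $\mu$ and of the exits do not meet the core block, so they do not reach $y$.
- *The special columns of a hub $h$.* The row of $\mu$ meets no block, so it reaches no member. This settles $\operatorname{col}(h')$ and $\operatorname{col}(h'')$. For $B_{h,j}$, the row of a member $p_i$ meets the block of $h$ only in $p_i$. A path that descends from $p_i$ in the tree of entries stops at a child of smaller rank. A path that ascends uses only labels above $\varepsilon_j$ after its first edge. All tree edges at an entry of rank $j$ have labels at most $\varepsilon_j$, so no other member is reached.
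- *The four $Z$-columns.* In $G-\mu$, a member is reached only from its own row. Each row contains at most one member, and by Step 5 the row of $\mu$ contains none.

**Case 2: An agent $\sigma_u$.** We assign a witness to each head of its edges:

- to a filler, its column;
- to an entry to $h$, the column $\operatorname{col}(h')$;
- to $u$, the column $C_u$ in the $\omega$-component of $u$;
- to $\sigma_u''$, its $Z$-column.

We claim that in $G-\sigma_u$ each witness is reached only by the neighbor it is assigned to, except that $\sigma_u'$ also reaches the last one.

For the columns of fillers, this holds by Step 6. For $\operatorname{col}(h')$, it follows from (O2) and (O3), since $u$ is a subscriber and has only one entry to $h$.

Consider $C_u$. If $u$ is a subscriber, then $C_u=\operatorname{col}(y)$ for some $y\in Y$ that lies in none of the hubs it subscribes to. Otherwise $u$ has no entries. So no entry of $u$ reaches $C_u$.

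Finally, $\sigma'_u$ and $\sigma''_u$ reach only their two $Z$-columns. By Step 5, $u$ is the center of neither, so no other neighbor reaches them.

This proves the claim and condition (b). Without its own edges, $\sigma_u$ can only move to $\sigma_u'$ at time 0, which is too late for the edge to $\sigma_u''$. So (a) holds as well.

**Case 3: A call or hub $c$.** For a hub, put $Y_c=c\subseteq Y$. The witnesses are $\operatorname{col}(c'')$ and the columns $\operatorname{col}(y)$ for $y\in Y_c$. The row of every neighbor reached all of them through $c$ before Step 6. By (O1), we may ignore fillers.

The agents $c,c',c''$ subscribe to no hub that meets $Y_c$. In $G-c$, block edges lead from $c'$ and $c''$ only to each other and, if $c$ is a hub, to its entries. Hence $\sigma_c$, $c'$ and $c''$ reach no witness in $G-c$ other than possibly $\operatorname{col}(c'')$.

Without its own edges, $c$ does not reach this column either. Its row offers no route, because $c$ has no entries if it is a hub, and $c''\in\Phi(c)$ if it is a call. It arrives at $c'$ at time $\frac12$, too late for the edge to $c''$. This proves (a).

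For (b), consider the remaining neighbors in $G-c$. If $c$ is a hub, its exit $(c,y)$ subscribes only to $Y\setminus c$, so it reaches only the witness $\operatorname{col}(y)$. If $c$ is a call and $w$ is one of its lines, the hubs of $w$ avoid $Y_c\cup\{c''\}\subseteq\Phi(w)$. Through the core, $w$ cannot reach $\operatorname{col}(c'')$ without $c$. By Lemma 9, the only other witness it can reach is $\operatorname{col}(y(c,w))$.

**Case 4: Owners of one edge.** Without its edge, an attendant of a call or hub $c$ cannot arrive at $c$ before time $\omega$. By Case 3, it then misses $\operatorname{col}(y)$ for $y\in Y_c$. Without its edge, $\sigma'_u$ or $\sigma''_u$ reaches only $Z$-columns. Without its edge, an entry to $h$ misses $\operatorname{col}(h')$, since its row meets the block of $h$ nowhere else and (O1) applies. ∎

**Theorem 13.** *There is a constant $C$ such that, for all sufficiently large $n$,*

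$$\frac{n^{1/9}}{(\log n)^{C}}\le\mathrm{PoA}_{\rm all}(n)\le8\lceil(2n)^{1/4}\rceil.$$

*Proof.* The upper bound is Theorem 6. By Lemmas 11 and 12, $G$ is an equilibrium graph with $N(\log d)^{O(1)}$ agents, and its core alone has $dN$ edges. By Proposition 1, the PoA of this instance is at least $d/(\log d)^{O(1)}$. Since $N=O(d^9\log^3d)$, the instance has at most $n$ agents if $d=\lfloor n^{1/9}/(\log n)^{C'}\rfloor$ for a large enough constant $C'$. ∎

## 6 Outlook and Open Questions

For non-strict paths and uniform label costs, the constant PoA under flexible labels does not extend from complete hosts to arbitrary ones. The worst case is $\Theta(k^{1/4})$ in the number of terminals, and it is polynomial in $n$ when all agents are terminals.

Three questions remain. (i) What is the exponent of $\mathrm{PoA}_{\rm all}(n)$ between $1/9$ and $1/4$? (ii) Which dense hosts, besides complete ones, have constant PoA? (iii) What happens on arbitrary hosts with strict paths and arbitrarily low labels? Our proofs traverse several edges at the same time step, so they do not cover that variant.
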